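\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb F}
\newcommand{\gnkt}{\Gamma_{n,k,t}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Lower Bounds for List-Decodable Deletion Codes\\ by a Parity Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of binary strings of length $n$ is a $t$-list decodable $k$-deletion code if no
string of length $n-k$ is a subsequence of more than $t$ of them. Lin proved that such
codes of size $\Omega_k(2^nt\log^{1/t}n/n^{k+k/t})$ exist for all $t\leq n^k$, using
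theorems on the independence number of locally sparse graphs and hypergraphs. We give an
elementary, self-contained proof that needs neither theorem. For small $t$, we hash the
substring counts of a string linearly, as En Gad did for unique decoding, and append one
bit: the parity of the number of remaining conflicts in which the string is the smallest
member. For large $t$, random sampling suffices. When $k$ and $t$ are fixed, the proof
improves Lin's bound by a factor of $n^{1/(2t^2)-o(1)}$.
\end{abstract}

\section{Introduction}
In the $k$-deletion channel, an adversary removes $k$ bits from a string
$x\in\{0,1\}^n$, and the receiver sees the remaining bits without learning where the gaps
were. A $k$-deletion code is a set of strings from which the receiver can always identify
the one that was sent. In a $t$-list decodable code, the receiver only has to narrow the
possibilities down to $t$ codewords. We ask how large these codes can be when $k$ is fixed
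and $n$ grows.

For $t=1$, Levenshtein \cite{Lev65} placed the optimal size between
$\Omega_k(2^n/n^{2k})$ and $O_k(2^n/n^k)$, and showed that the codes of Varshamov and
Tenengolts \cite{VT65} attain the upper bound when $k=1$. For $k\geq2$, Alon, Bourla,
Graham, He and Kravitz \cite{ABGHK} raised the lower bound by a factor of $\log n$, and En
Gad \cite{EG26a} recently raised it to $2^n/n^{2k-1+o(1)}$, later also with explicit codes
\cite{EG26b}.

For longer lists, Guruswami and H\aa stad \cite{GH21} constructed codes of size
$2^n/n^{3+o(1)}$ when $k=t=2$. In general, random sampling gives size
$\Omega(2^nt/n^{k+k/t})$ for $t\leq n^k$, which Con, Gabrys, Singhvi and Yaakobi
\cite{CGSY26} matched explicitly for fixed $k$ and $t$. Lin \cite{Lin26} showed that
random sampling can be beaten by a factor of $\log^{1/t}n$. For $k\geq 2$ and small
$t\geq2$, Lin's proof bounds the number of common supersequences of two strings, uses this
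to count intersecting pairs of hyperedges, and applies the theorem of Duke, Lefmann and
R\"odl \cite{DLR95}, with slowly growing uniformity. That theorem rests on the semi-random
method of \cite{AKPSS}. The case $t=1$ is quoted from \cite{ABGHK}, where it follows from a
triangle count and the theorem of Ajtai, Koml\'os and Szemer\'edi \cite{AKS80}. The case
$k=1$ uses Varshamov--Tenengolts codes.

\paragraph{Our results.}
We prove Lin's theorem in full without any of these ingredients. The only outside result
we use is Bertrand's postulate, and the cases $t=1$ and $k=1$ need no separate treatment.

\begin{theorem}[{\cite[Theorem~1.1]{Lin26}}]\label{thm:main}
Let $n\geq k\geq1$ and $1\leq t\leq n^k$. Some $t$-list decodable $k$-deletion code in
$\{0,1\}^n$ has size
\[
\Omega_k\left(\frac{2^n\,t\,\log^{1/t}n}{n^{k+k/t}}\right).
\]
\end{theorem}

As in \cite{Lin26}, random sampling settles the range $t\geq\log\log n$, where the factor
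$\log^{1/t}n$ is bounded. For smaller $t$ we use the following bound, which is stronger in
that range.

\begin{theorem}\label{thm:poly}
Let $k,t\geq1$, and let $n$ be sufficiently large in terms of $k$. Some $t$-list decodable
$k$-deletion code in $\{0,1\}^n$ has size
\[
\Omega_k\left(\frac{2^n}{n^{k+k/t}}\cdot\frac{n^{1/(2t^2)}}{(t\log n)^{2k}}\right).
\]
\end{theorem}

For fixed $k,t\geq2$, we know of no earlier improvement of the exponent $k+k/t$. When
$t=1$ or $k=1$, larger codes are known from \cite{EG26a} and \cite{VT65}.

Here is the idea. Call $t+1$ strings a conflict if they share a subsequence of length
$n-k$ and have the same value under a random linear hash of their substring counts. We use
so few hash values that a string $x$ may lie in many conflicts. However, a union bound
shows that these conflicts usually alter well-separated parts of $x$. They then act as
independent switches: moving from $x$ to another member of one conflict carries all the
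other conflicts along unchanged. If $x$ was the smallest member of that one conflict, the
move lowers by exactly one the number of conflicts in which we are the smallest member.
The parity of this number therefore splits the conflict.

Much of this framework is due to En Gad \cite{EG26a}, who for $t=1$ used a linear hash of
substring counts, one extra bit, and a union bound over witnesses in which a linear
dependence forces edits to overlap. There the extra bit comes from excluding odd cycles in
an entire component of the conflict graph. (In \cite{EG26b} it is replaced by a color
computed from a closure of the conflicts at $x$.) What we add is the parity rule. It looks
only at the conflicts containing $x$, its analysis involves only two of them at a time,
and it works for every list size.

\section{Preliminaries}
Logarithms are base $2$. Two strings in $\{0,1\}^n$, possibly equal, are
\emph{confusable} if they share a subsequence of length $n-k$. By choosing the positions
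and values of the missing bits, we see that a string of length $n-k$ has at most
$2^k\binom nk\leq 2n^k$ supersequences of length $n$. So each string is confusable with at
most $2n^{2k}$ strings.

\begin{definition}[\cite{Lin26}]
The \emph{$(k,t)$-deletion hypergraph} $\gnkt$ has vertex set $\{0,1\}^n$. Its hyperedges
are the sets of $t+1$ strings with a common subsequence of length $n-k$. Its independent
sets are the \emph{$t$-list decodable $k$-deletion codes}.
\end{definition}

Let $L=\lceil(2k+3)\log n\rceil$. Except in Lemma~\ref{lem:sampling} and the proof of
Theorem~\ref{thm:main}, we assume that $n>10L$. We write $x\in\{0,1\}^n$ around a circle
with positions $0,1,\dots,n$, placing a marker $\#$ at position $0$. Substrings are
contiguous and are read around this circle.

\begin{definition}
A \emph{window} is a substring of length $2L+1$. The \emph{spectrum} $\sigma(x)$ is the
integer vector, indexed by $\{0,1,\#\}^{2L+1}$, that counts the occurrences of each window
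in $x$. A string is \emph{nonrepeating} if no substring of length $L$ occurs twice in it.
It is \emph{good} if every string confusable with it is nonrepeating.
\end{definition}

The next fact is standard; its second part goes back to Ukkonen \cite{Ukk92}.

\begin{fact}\label{fact:good}
At least half of the strings in $\{0,1\}^n$ are good. The spectrum of a nonrepeating
string is a $0/1$ vector with $n+1$ ones, and it determines the string.
\end{fact}
\begin{proof}
A repeated substring cannot contain $\#$. In a random string, two given intervals of $L$
bits agree with probability $2^{-L}$, even if they overlap. So the fraction of strings
that are not good is at most $2n^{2k}\binom n2 2^{-L}\leq1/n$. The windows of a
nonrepeating string are distinct. To recover the string, start at the window beginning
with $\#$, and repeatedly pass to the only window that begins with the last $2L$ letters
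of the current one.
\end{proof}

From now on we identify a nonrepeating string with its spectrum, so that we can form
linear combinations of strings. We order these vectors lexicographically, and note that
translations preserve the order.

\begin{definition}
An \emph{edit} of $x$ at position $p$ deletes the bit at $p$, or inserts a $0$ or a $1$
just after $p$. For a list $A$ of edits, $x[A]$ is the result of performing them
simultaneously, with insertions at the same position placed in the listed order. Edits or
positions are \emph{near} each other if their distance on the circle is at most $2L$. An
entry of a list is \emph{isolated} if it is near no other entry.

For each hyperedge $E$ and each $x\in E$, write $E=\{z_0,z_1,\dots,z_t\}$ with $z_0=x$,
and fix a list $A_0$ of $k$ deletions and lists $A_1,\dots,A_t$ of $k$ insertions each,
such that $z_i=x[A_0,A_i]$ for $1\leq i\leq t$. The combined list $A=(A_0,\dots,A_t)$ of
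$k(t+1)$ edits is the \emph{script} of $E$ at $x$.
\end{definition}

We need two properties of edits. Compare \cite[Section~2]{EG26a} for the first and
\cite[Lemma~6]{ABGHK} for the second.

\begin{fact}\label{fact:add}
If no edit of $A$ is near an edit of $B$, then
$\sigma(x[A,B])-\sigma(x[A])=\sigma(x[B])-\sigma(x)$.
\end{fact}
\begin{proof}
We may assume that $A$ and $B$ are nonempty. Going around the circle, each maximal run of
edits of $B$ replaces a substring $uwv$ by $uw'v$, where $|u|=|v|=2L$ and $A$ leaves $uwv$
intact. This trades the windows inside $uwv$ for those inside $uw'v$, whether or not $A$
has been performed.
\end{proof}

\begin{fact}\label{fact:window}
Let $a$ be isolated in a list $A$, and consider the nonrepeating strings of the form
$x[A']$, where $A'$ is a sublist of $A$. Some window occurs in exactly those with
$a\in A'$, and some window occurs in exactly those with $a\notin A'$.
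\end{fact}
\begin{proof}
Around the position of $a$, the string $x[A']$ reads $ubvc$ or $uvc$, depending only on
whether $a\in A'$. Here $|u|=|v|=L$ and $b,c$ are letters. A nonrepeating string cannot
contain both of the windows $ubv$ and $uvc$, since its only copy of $u$ would be followed
by two copies of $v$ starting one position apart.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:poly}}
Set
\[
\gamma=k+\frac kt-\frac1{2t^2},\qquad M=(n+1)^\gamma\bigl(12kt(4L+1)\bigr)^{2k},
\]
and choose a prime $Q$ with $3M\leq Q\leq 6M$. Define the hash
$h(x)=\langle g,\sigma(x)\rangle\in\F_Q$, where $g$ is a uniformly random vector over
$\F_Q$. A hyperedge is \emph{live} if $h$ is constant on it. A good string $x$ is
\emph{clean} if, for any two distinct live hyperedges containing $x$, no edit in the script
of one at $x$ is near an edit in the script of the other.

We start with the parity rule. For good $x$, let $f(x)$ be the number of live hyperedges
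containing $x$ in which $x$ is the smallest member.

\begin{lemma}\label{lem:parity}
Let $E$ be a live hyperedge consisting of clean strings, let $x$ be its smallest member,
and let $z$ be any other member. Then $f(x)=f(z)+1$.
\end{lemma}
\begin{proof}
Let $d=z-x$. Let $A$ be the script of $E$ at $x$, with $z=x[A_0,A_j]$. Take a live
hyperedge $E'\neq E$ containing $x$, with script $B$. Since $x$ is clean, no edit of $B$
is near an edit of $A$. The strings
\[
z\qquad\text{and}\qquad x[A_0,A_j,B_0,B_i]\quad(1\leq i\leq t)
\]
share the subsequence $x[A_0,A_j,B_0]$ of length $n-k$, and by Fact~\ref{fact:add} their
spectra form the translate $E'+d$. So $E'+d$ is a hyperedge containing $z$, and it is live
because $h$ is linear. It differs from $E$, since otherwise $E'$ would contain the vector
$x-d=2x-z$, which has a negative entry.

The same argument applies with $x$ and $z$ exchanged. Hence translation by $d$ is a
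bijection from the live hyperedges other than $E$ containing $x$ to those other than $E$
containing $z$. It preserves the order and takes $x$ to $z$, so these hyperedges contribute
equally to $f(x)$ and $f(z)$. Finally, $E$ contributes to $f(x)$ but not to $f(z)$.
\end{proof}

Next we show that many strings are clean. Linear and affine independence are over $\F_Q$
from here on. A \emph{witness} at a good string $x$ is a sequence
$z_1,\dots,z_r\in\{0,1\}^n$, with $1\leq r\leq2t$, such that
\begin{enumerate}
\item[(i)] the spectra of $x,z_1,\dots,z_r$ are affinely independent, and
\item[(ii)] there is a set of at most $\gamma r$ positions, called \emph{centers}, such
that each $z_i$ is obtained from $x$ by $2k$ edits, each near a center.
\end{enumerate}
The witness is \emph{live} if $h(z_i)=h(x)$ for all $i$.

\begin{lemma}\label{lem:union}
A good string has a live witness with probability at most $1/2$.
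\end{lemma}
\begin{proof}
Fix $r$. There are at most $(n+1)^{\gamma r}$ choices for the centers. Each of the $2kr$
edits is specified by one of at most $\gamma r\leq4kt$ centers, one of $4L+1$ offsets, and
one of three types. So there are at most $M^r$ witnesses of length $r$. By (i), each is
live with probability $Q^{-r}$, and $\sum_{r\geq1}(M/Q)^r\leq1/2$.
\end{proof}

\begin{lemma}\label{lem:clean}
A good string $x$ with no live witness is clean.
\end{lemma}
\begin{proof}
Since $\gamma t=k(t+1)-\frac1{2t}$ and $\gamma\geq k+\frac1{2t}$, we have
\begin{equation}\label{eq:gamma}
\gamma\geq k,\qquad \gamma t\geq k(t+1)-\tfrac12,\qquad \gamma(t+1)\geq k(t+2).
\end{equation}
A window is \emph{private} to a string in a family if no other member contains it. A
string with a private window has coefficient zero in every linear relation on the family.
Let $E=\{x=z_0,z_1,\dots,z_t\}$ be a live hyperedge, with script $A$ at $x$.

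\medskip\noindent\emph{Step 1: $E$ is affinely independent, and all edits of $A$ are
isolated.}
Suppose that $E$ is affinely dependent. Among the index sets containing $0$, take a
minimal $J$ that admits a nontrivial relation $\sum_{i\in J}c_iz_i=0$ with
$\sum_{i\in J}c_i=0$. At least four $c_i$ are nonzero, because a line contains at most two
$0/1$ vectors.

Consider the list $A_J=(A_i)_{i\in J}$. If an edit of $A_i$ is isolated in $A_J$, then
Fact~\ref{fact:window} gives $z_i$ a private window in $\{z_j:j\in J\}$, and so $c_i=0$.
Indeed, $z_i$ is the only member that uses this edit if $i\neq 0$, and the only member
that does not if $i=0$. Thus at least $4k$ edits of $A_J$ are not isolated. Properly
two-color a spanning forest of the nearness graph on these edits. Each of them is near one
of the opposite color, so we may omit the larger color class and use the positions of the
remaining edits of $A_J$ as centers (this is Ore's bound for dominating sets
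\cite{Ore62}). This gives at most $k|J|-2k=kr$ centers, where $r=|J|-2$. By the minimality
of $J$, any $r$ of the strings $z_i$ with $i\in J\setminus\{0\}$ now form a live witness,
a contradiction.

So $E$ is affinely independent. If two edits of $A$ were near each other, then
$z_1,\dots,z_t$ would be a live witness with $k(t+1)-1$ centers, by \eqref{eq:gamma}.

\medskip
Now let $E'=\{x,z'_1,\dots,z'_t\}$ be another live hyperedge, with script $B$ at $x$. Call
an edit of $B$ \emph{fresh} if it is near no edit of $A$. By Step~1 applied to $E'$, fresh
edits are isolated in $(A,B)$. We must show that all edits of $B$ are fresh.

\medskip\noindent\emph{Step 2: if $z'_i\notin E$, then $B_0$ and $B_i$ each contain a
fresh edit.}
First, $z'_i$ is outside the affine span of $E$. For suppose that $z'_i=\sum_jc_jz_j$ with
$\sum_jc_j=1$. By Step~1 and Fact~\ref{fact:window}, every $z_j$ has a private window in
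$E$, and this coordinate shows that $c_j\in\{0,1\}$. As $Q>t+1$, exactly one $c_j$ equals
$1$, and so $z'_i\in E$.

If at most $k$ of the $2k$ edits in $(B_0,B_i)$ were fresh, their positions and those of
$A$ would give at most $k(t+2)$ centers. By \eqref{eq:gamma}, $z_1,\dots,z_t,z'_i$ would
be a live witness. So more than $k$ of these edits are fresh, which proves the claim.

\medskip\noindent\emph{Step 3: all edits of $B$ are fresh.}
Some $z'_i$ lies outside $E$, so $B_0$ contains a fresh edit by Step~2. By
Fact~\ref{fact:window}, all of $z'_1,\dots,z'_t$ then contain a window that no member of
$E$ contains. So they all lie outside $E$, and by Step~2 every $B_i$ contains a fresh edit.
This gives each $z'_i$ a private window in $E\cup E'$. Since $E$ is affinely independent,
so is $E\cup E'$. If some edit of $B$ were not fresh, then
$z_1,\dots,z_t,z'_1,\dots,z'_t$ would be a live witness with $2k(t+1)-1$ centers, again by
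\eqref{eq:gamma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
By Fact~\ref{fact:good} and Lemmas~\ref{lem:union} and~\ref{lem:clean}, the expected
number of clean strings is at least $2^n/4$. Fix a hash with at least this many, and split
the clean strings into $2Q$ classes according to the pair $(h(x),\,f(x)\bmod2)$. By
Lemma~\ref{lem:parity}, no class contains a hyperedge. The largest class is therefore a
$t$-list decodable $k$-deletion code of size at least $2^n/(8Q)$, and
$Q=O_k(n^\gamma(t\log n)^{2k})$.
\end{proof}

For long lists we use the usual sampling argument, which also appears in
\cite{Lin26,CGSY26}.

\begin{lemma}\label{lem:sampling}
If $n\geq k\geq1$ and $1\leq t\leq n^k$, then $\gnkt$ has an independent set of size at
least $2^nt/(24n^{k+k/t})$.
\end{lemma}
\begin{proof}
Let $D=2n^k$, and keep each string independently with probability
$p=t/(3D^{1+1/t})\leq1$. There are at most $2^nD^{t+1}/(t+1)!$ hyperedges, and
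$p^tD^{t+1}=(t/3)^t\leq t!$. So the expected number of hyperedges kept is at most
$2^np/(t+1)$. Removing one string from each leaves an independent set of expected size at
least $2^np/2\geq2^nt/(24n^{k+k/t})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n$ is bounded in terms of $k$, or if $t\geq\log\log n$, then $\log^{1/t}n=O_k(1)$ and
Lemma~\ref{lem:sampling} suffices. Otherwise $n$ is large and $t<\log\log n$, so
\[
n^{1/(2t^2)}\geq 2^{\log n/(2(\log\log n)^2)}\geq(t\log n)^{2k+1}
\geq(t\log n)^{2k}\cdot t\log^{1/t}n,
\]
and Theorem~\ref{thm:poly} gives the required code.
\end{proof}

\end{document}
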